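\documentclass[a4paper,11pt]{article}

\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\q}{\boldsymbol{\theta}}
\newcommand{\io}{\int_\Omega}
\newcommand{\ve}{\varepsilon}
\newcommand{\pa}{\partial}

\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}

\begin{document}
\title{A Short Proof of the Scalar Reduction of a Neural Field Model with Weak, Slow Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study a neural field on the ring and torus with weak input and weak, slow adaptation. The kernel is even and of bounded variation, and the firing rate is a smooth sigmoid. Park and Ermentrout reduced the motion of an even bump in this model to scalar Volterra integro-differential equations by means of a formal power series and the Fredholm alternative. We give a shorter, rigorous derivation. Every solution of the field satisfies an exact identity that does not contain the small parameter $\ve$, and the reduced equation is this identity written for a translating bump. Neither the linearized operator nor its adjoint is needed. The same estimate also justifies the underlying ansatz. If the translates of the bump form an attractor at $\ve=0$, then solutions that start within $O(\ve)$ of a translate follow the reduced equation for times of order $1/\ve$. The error tends to zero with $\ve$, and is $O(\ve)$ when the attraction is exponential.
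\end{abstract}

\section{Introduction}
Localized ``bumps'' of neural activity serve as models of working memory, head direction, and position in space. In a homogeneous neural field a bump can rest anywhere \cite{amari}, so its location is decided by weak effects. An input can hold it in place, while spike frequency adaptation can set it in motion \cite{itskov,pinto}.

Equations for the location of a bump are usually obtained by formal perturbation theory. In \cite{fung}, the authors expand the field in distortion modes of the bump to describe how it tracks a stimulus. In \cite{kilpatrick}, a solvability condition yields the wandering of a bump under noise. Park and Ermentrout \cite{park} treat weak, slow adaptation for a general even kernel and a smooth firing rate. Their main result is a system of scalar Volterra equations for the position of the bump, which they go on to use in a study of sloshing, traveling, and chaotic solutions. To derive it, they postulate a power series for the solution, linearize about the bump, identify the nullspaces of the linearization and its adjoint, and apply the Fredholm alternative.

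Rigorous reductions of related models take more work. The authors of \cite{krueger} track a stochastic front with an auxiliary differential equation for its phase, those of \cite{inglis} follow a local minimizer of the distance to the family of waves, and \cite{agathe} uses variational and isochronal phases for bumps on the ring. In each case the remainder is controlled by a spectral gap. Slow manifold theory \cite{fenichel,hummel} likewise rests on a spectral splitting.

In this paper, we obtain the reduction of \cite{park} from one exact identity and elementary estimates. The cancellation behind the identity is old. Ermentrout and McLeod \cite{mcleod} use it to compute the speed of a traveling front, and Bakker and Scheel \cite{bakker} develop it into a Noether theorem for nonlocal equations. What we add is a form of it that holds for every continuous profile, with a multiplier that is Lipschitz in the supremum norm. This form lets us compare the field directly with a translating bump.

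The model is
\begin{align}
\frac{\pa u(\x,t)}{\pa t} &= -u(\x,t)+\io K(\x-\y)f(u(\y,t))\,d\y \nonumber\\
&\quad+\ve\left[qI(\x)+\io w(\x,\y)f(u(\y,t))\,d\y-gz(\x,t)\right],\label{eq:u}\\
\frac{\pa z(\x,t)}{\pa t} &= \ve\beta\,[-z(\x,t)+M(u(\x,t))],\qquad z(\x,0)=z_0(\x),\label{eq:z}
\end{align}
on $\Omega=[-\pi,\pi)^m$, with all functions periodic in space. The ring is $m=1$ and the torus is $m=2$, although the proofs apply to any $m$. Here $u$ is the activity, $z$ the adaptation, $I$ an input, and $w$ a heterogeneity in the connections. Linear adaptation is the case $M(u)=u$. The constants $q,g\in\mathbb{R}$ and $\beta>0$, and the functions $K,f,M,I,w,z_0$, do not depend on $\ve\in(0,1]$. We assume throughout that:
\begin{enumerate}
\item $K(-\x)=K(\x)$, and $K$ has bounded variation. That is, $K$ is integrable and each derivative $\pa_iK$ is an integrable function or a finite measure.
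\item $f$ is bounded and $C^2$ with $f'>0$, $M$ is $C^1$, and $I$, $w$, and the initial data are continuous.
\item There is a continuous bump $u_0=K*f(u_0)$, where $*$ is convolution on $\Omega$. It is even in each coordinate and depends nontrivially on each coordinate.
\end{enumerate}
This is the setting of \cite{park} with the regularity made explicit. It includes cosine kernels and periodized differences of Gaussians or exponentials.

The paper proceeds as follows. Section \ref{sec:derivation} contains the identity and the complete proof of the reduction of \cite{park} (Theorem \ref{thm:reduction}). As in \cite{park}, that theorem assumes that the solution is a translating bump to leading order. In Section \ref{sec:validity} we dispense with this assumption when the bump is stable (Theorem \ref{thm:validity}). Section \ref{sec:domains} recovers the form and symmetries of the equations used on the ring and torus, and we close with a discussion.

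\section{Derivation of the Phase Equation from an Exact Identity}\label{sec:derivation}
We write $\|\cdot\|$ for the supremum norm on $\Omega$, $\|\cdot\|_1$ for the $L^1$ norm, and $\langle a,b\rangle=\io ab\,d\x$. Constants $C$ are independent of $\ve$. Let
\[
F(v)=-v+K*f(v),\qquad u_{\q}(\x)=u_0(\x+\q),
\]
so that $F(u_{\q})=0$ for every shift $\q$. Since $\pa_iu_0=\pa_iK*f(u_0)$, the bump is $C^1$, and the same formula then shows that it is $C^2$.

We pass to the slow time $\tau=\ve t$ and solve Equation \eqref{eq:z} for $z$. The model becomes
\begin{equation}\label{eq:slow}
\ve\,\bigl(\pa_\tau u-R[u]\bigr)=F(u),
\end{equation}
where
\begin{align*}
R[u](\x,\tau)&=qI(\x)+\io w(\x,\y)f(u(\y,\tau))\,d\y\\
&\quad-ge^{-\beta\tau}z_0(\x)-g\beta\int_0^\tau e^{-\beta(\tau-s)}M(u(\x,s))\,ds.
\end{align*}

\subsection{The Identity}
For a continuous function $v$, put $\hat v=K*f(v)$ and
\[
\psi_i[v]=\pa_i\hat v\int_0^1f'\bigl(v+s(\hat v-v)\bigr)\,ds,\qquad i=1,\ldots,m.
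\]
Because $\pa_i\hat v=\pa_iK*f(v)$, the maps $\psi_i$, like $F$, are Lipschitz on bounded sets in the supremum norm.

\begin{lemma}
For every continuous $v$, $\langle\psi_i[v],F(v)\rangle=0$.
\end{lemma}

\begin{proof}
Since $F(v)=\hat v-v$, we have
\[
\psi_i[v]\,F(v)=f(\hat v)\,\pa_i\hat v-f(v)\,\pa_i\hat v.
\]
The first term is the derivative of a periodic function, so its integral is zero. The integral of the second is
\[
\io\pa_iK(\y)\left[\io f(v(\x))f(v(\x-\y))\,d\x\right]d\y,
\]
which is zero because $\pa_iK$ is odd and the bracket is even in $\y$.
\end{proof}

Pairing Equation \eqref{eq:slow} with $\psi_i[u]$ therefore removes the small parameter. Every solution, for every $\ve>0$, satisfies
\begin{equation}\label{eq:exact}
\bigl\langle\psi_i[u],\,\pa_\tau u-R[u]\bigr\rangle=0,\qquad i=1,\ldots,m.
\end{equation}

\subsection{The Phase Equation}
Let us evaluate the left side of Equation \eqref{eq:exact} on a translating bump. For a $C^1$ path $\q(\tau)$, define
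\[
U(\cdot,\tau)=u_{\q(\tau)},\qquad D_i(\tau)=\bigl\langle\psi_i[U],\,\pa_\tau U-R[U]\bigr\rangle.
\]
A bump satisfies $\hat v=v$, so $\psi_i[u_{\q}]=f'(u_{\q})\pa_iu_{\q}$. It follows that
\begin{equation}\label{eq:mu}
\langle\psi_i[u_{\q}],\pa_ju_{\q}\rangle=\mu_i\delta_{ij},\qquad \mu_i=\io f'(u_0)(\pa_iu_0)^2\,d\x>0,
\end{equation}
since $f'(u_0)\pa_iu_0\pa_ju_0$ is odd in $x_i$ when $j\ne i$. Written out term by term, $D_i=0$ is then the phase equation
\begin{equation}\label{eq:phase}
\begin{split}
\mu_i\frac{d\theta_i}{d\tau}&=qJ_i(\q)+W_i(\q)-ge^{-\beta\tau}Z_i(\q)\\
&\quad-g\beta\int_0^\tau e^{-\beta(\tau-s)}H_i(\q(s)-\q(\tau))\,ds,
\end{split}
\end{equation}
where
\begin{align*}
J_i(\q)&=\langle f'(u_{\q})\pa_iu_{\q},\,I\rangle, &
W_i(\q)&=\Bigl\langle f'(u_{\q})\pa_iu_{\q},\io w(\cdot,\y)f(u_{\q}(\y))\,d\y\Bigr\rangle,\\
Z_i(\q)&=\langle f'(u_{\q})\pa_iu_{\q},\,z_0\rangle, &
H_i(\q)&=\langle f'(u_0)\pa_iu_0,\,M(u_{\q})\rangle.
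\end{align*}

\begin{theorem}[The reduction of Park and Ermentrout]\label{thm:reduction}
Let $\q$ be a $C^1$ path on $[0,T]$, independent of $\ve$. Suppose that Equations \eqref{eq:u},\eqref{eq:z} have solutions with
\[
u(\x,\tau)=u_0(\x+\q(\tau))+O(\ve)
\]
uniformly on $\Omega\times[0,T]$ as $\ve\to0$. Then $\q$ satisfies Equation \eqref{eq:phase}.
\end{theorem}

\begin{proof}
For any solution $u$ and any $C^1$ path $\q$, put
\[
P=\pa_\tau u-R[u]=\frac{F(u)}{\ve},\qquad b_i=\langle\psi_i[U],u-U\rangle,\qquad \Delta(\tau)=\max_{0\le s\le\tau}\|(u-U)(\cdot,s)\|.
\]
We differentiate $b_i$ and subtract Equation \eqref{eq:exact} to get
\[
b_i'+D_i=\langle\pa_\tau\psi_i[U],\,u-U\rangle+\langle\psi_i[U]-\psi_i[u],\,P\rangle+\langle\psi_i[U],\,R[u]-R[U]\rangle.
\]
While $\Delta\le1$, both $\|\psi_i[U]-\psi_i[u]\|$ and $\|R[u]-R[U]\|$ are at most $C\Delta$. Hence
\begin{equation}\label{eq:key}
|b_i'+D_i|\le C\,(1+\|P\|_1)\,\Delta.
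\end{equation}

Under the hypothesis of the theorem, $\Delta$ and $b_i$ are $O(\ve)$, and $P=(F(u)-F(U))/\ve$ is bounded. Integrating \eqref{eq:key} gives $\int_0^\tau D_i\,ds=O(\ve)$. This integral does not depend on $\ve$, so it vanishes for every $\tau$, and $D_i=0$.
\end{proof}

\noindent\textbf{Remark.} Equation \eqref{eq:phase} is Equation (8) in the arXiv version of \cite{park}, with three small differences. We keep the transient $e^{-\beta\tau}Z_i$, which is discarded there and is absent when $z_0=0$. We let $\mu_i$ depend on $i$. Finally, the formula for $W_i$ is printed there with $u_0(\y)$ in place of $u_0(\y+\q)$, although the derivation given there also produces the shift. Our hypothesis is weaker than the expansion $U_0+\ve U_1+O(\ve^2)$ assumed in \cite{park}.

\section{Validity of the Phase Equation for a Stable Bump}\label{sec:validity}
We now go beyond \cite{park} and show that solutions of the field do follow the phase equation. Let $S_t$ be the flow of the unperturbed equation $\pa_tv=F(v)$, and let
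\[
d(v)=\min_{\q}\|v-u_{\q}\|
\]
be the distance to the family of bumps. We call the bump \emph{stable} if this family is an attractor: for some $\rho>0$, $d(S_tv)\to0$ as $t\to\infty$, uniformly for $d(v)\le\rho$. We call it \emph{exponentially stable} if there are $A,\kappa>0$ with $d(S_tv)\le Ae^{-\kappa t}d(v)$ for these $v$ and all $t\ge0$. Both notions concern only $\ve=0$. The usual eigenvalue condition implies the second (Appendix \ref{a:linear}).

The functions $J_i,W_i,Z_i,H_i$ are periodic and $C^1$. Picard iteration thus gives a unique global $C^1$ solution of Equation \eqref{eq:phase} for each $\q(0)$.

\begin{theorem}\label{thm:validity}
Fix $T>0$ and a solution $\q$ of Equation \eqref{eq:phase}. Let $u$ solve Equations \eqref{eq:u},\eqref{eq:z} with $\|u(\cdot,0)-u_{\q(0)}\|=O(\ve)$. If the bump is stable, then
\[
\max_{0\le\tau\le T}\|u(\cdot,\tau)-u_{\q(\tau)}\|\to0\qquad\text{as }\ve\to0.
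\]
If the bump is exponentially stable, this maximum is $O(\ve)$.
\end{theorem}

\begin{proof}
We may take $M$ to be bounded, by changing it outside $[-\|u_0\|-1,\|u_0\|+1]$. This leaves the phase equation unchanged, and the conclusion for the modified system shows that $u$ stays in that interval for small $\ve$. Now $R[u]$ and $\pa_tu+u$ are bounded, so $u$ exists for all time and is bounded uniformly in $\ve$.

The theorem follows from \eqref{eq:key} and three statements, the last two for small $\ve$:
\begin{enumerate}
\item There is $\eta_0\in(0,1]$ such that $\|u-U\|\le C(d(u)+|b|)$ whenever $\|u-U\|\le\eta_0$. Here $b=(b_1,\ldots,b_m)$.
\item The number $\delta=\sup_{\tau\ge0}d(u(\cdot,\tau))$ tends to zero with $\ve$, and is $O(\ve)$ in the exponential case.
\item $\int_0^T\|P\|_1\,d\tau\le C$.
\end{enumerate}
Indeed, $D_i=0$ and $b(0)=O(\ve)$. As long as $\Delta\le\eta_0$, the first statement and \eqref{eq:key} give
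\[
\Delta(\tau)\le C(\delta+\ve)+C\int_0^\tau(1+\|P\|_1)\,\Delta\,ds.
\]
By Gr\"onwall's inequality and the third statement, $\Delta\le C(\delta+\ve)$. By the second, this bound is below $\eta_0$ for small $\ve$. Since $\Delta$ is continuous, the bound holds on all of $[0,T]$, which gives both conclusions.

For the first statement, translate so that $U=u_0$, and let $u_{\h}$ be a bump nearest to $u$. Then $\|u_{\h}-u_0\|\le2\eta_0$. By compactness of the periodic domain, $\h$ is as close as we like to a period of $u_0$ once $\eta_0$ is small. Subtracting that period, we may assume $\h$ itself is small. We have $u-u_0=\h\cdot\nabla u_0+O(|\h|^2+d(u))$, so Equation \eqref{eq:mu} gives
\[
b_i=\mu_ih_i+O(|\h|^2+d(u)).
\]
Thus $|\h|\le C(d(u)+|b|)$, and the statement follows from $\|u-u_0\|\le d(u)+C|\h|$.

For the second statement we return to the original time and write $u(t)$ for the profile at time $t$. Fix $t_1>0$. Since $\pa_tu=F(u)+O(\ve)$, Gr\"onwall's inequality on intervals of length $t_1$ gives a constant $C_1=C_1(t_1)$ with
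\[
d(u(t))\le C_1\ve\quad(0\le t\le t_1),\qquad \|u(t+t_1)-S_{t_1}u(t)\|\le C_1\ve\quad(t\ge0).
\]
Suppose that $\eta\ge2C_1\ve$ and that $S_{t_1}$ maps $\{d\le\eta\}$ into $\{d\le\eta/2\}$. Induction over these intervals then gives $\delta\le\eta$. For a stable bump this applies to any fixed $\eta\in(0,\rho]$, on taking $t_1$ large and then $\ve$ small. For an exponentially stable bump a single $t_1$ serves for all $\eta\le\rho$, and we take $\eta=2C_1\ve$.

In the exponential case the third statement is immediate, because $\|P\|=\|F(u)\|/\ve\le C\delta/\ve$. In general we use the standard energy of a symmetric network \cite{cohen,hopfield},
\[
E(v)=\io\int_0^{v(\x)}sf'(s)\,ds\,d\x-\frac12\langle f(v),K*f(v)\rangle.
\]
It is translation invariant and Lipschitz on bounded sets. Because $K$ is even, its derivative at $v$ in a direction $a$ is $-\langle f'(v)F(v),a\rangle$. So $E$ does not increase under $S_t$, and stability gives
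\[
E(v)\ge\lim_{t\to\infty}E(S_tv)=E(u_0)\qquad\text{when }d(v)\le\rho.
\]
Along our solution, $E$ starts at $E(u_0)+O(\ve)$ and, by the second statement, never falls below $E(u_0)$. Writing $R=R[u]$, we also have
\[
-\frac1\ve\frac{dE(u)}{d\tau}=\io f'(u)P(P+R)\,d\x\ge\frac12\io f'(u)(P^2-R^2)\,d\x.
\]
Integrating over $[0,T]$ yields $\int_0^T\io f'(u)P^2\,d\x\,d\tau\le C$. Since $u$ is bounded, $f'(u)$ has a positive lower bound, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\noindent\textbf{Remark.} The argument for the second statement is the classical one for stability under persistent perturbations. Bounding a slow velocity by a small excess of energy, as in the third, is an idea of Bronsard and Kohn \cite{bronsard}. Its use together with a translation identity is familiar from the dynamics of Ginzburg--Landau vortices \cite{jerrard}.

\section{The Ring and Torus Domains}\label{sec:domains}
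The bifurcation analysis in \cite{park} starts from a version of Equation \eqref{eq:phase} with $w=0$ and infinite memory. This version is an exact special case. Given a continuous history $\q(s)$, $s\le0$, choose the adaptation that the history would have left behind,
\[
z_0=\beta\int_{-\infty}^0e^{\beta s}M(u_{\q(s)})\,ds.
\]
The $Z_i$ term then supplies the missing part of the memory integral, and we obtain
\begin{equation}\label{eq:memory}
\mu_i\frac{d\theta_i}{d\tau}=qJ_i(\q)-g\beta\int_0^\infty e^{-\beta s}H_i(\q(\tau-s)-\q(\tau))\,ds,
\end{equation}
which is Equation (9) of \cite{park}. The analysis there also relies on the following properties:
\begin{enumerate}
\item $H_i$ is odd in $\theta_i$ and even in every other coordinate.
\item On the torus, if $u_0(x_1,x_2)=u_0(x_2,x_1)$, then $\mu_1=\mu_2$ and $H_1(\theta_1,\theta_2)=H_2(\theta_2,\theta_1)$.
\item If $I=M(u_0)$, then $J_i=-H_i$.
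\end{enumerate}
To prove them, we integrate by parts in the definition of $H_i$ and find
\[
H_i=-\frac{\pa V}{\pa\theta_i},\qquad V(\q)=\io f(u_0(\x))\,M(u_0(\x+\q))\,d\x.
\]
Any reflection or exchange of coordinates that preserves $u_0$ also preserves $V$, by a change of variables. This gives the first two statements, the equality $\mu_1=\mu_2$ being clear from \eqref{eq:mu}. For the third, shifting the variable of integration gives $J_i(\q)=H_i(-\q)=-H_i(\q)$.

\section{Discussion}
The phase equation of \cite{park} is the restriction to translating bumps of a law, Equation \eqref{eq:exact}, that all solutions of the field obey. Once this law is written down, the derivation needs no first-order correction, no description of a nullspace, and no solvability theory. The adjoint null vector $f'(u_0)\pa_iu_0$ of \cite{park} appears as the value of $\psi_i$ at the bump.

Letting the multiplier depend on the solution also shortens the proof of validity. Pairing the field with $\psi_i[U]$ and expanding about $U$ leaves an error bounded by $C\|u-U\|^2/\ve$. This bound is quadratic in the unknown error and does not close a Gr\"onwall argument on an arbitrary interval $[0,T]$. The usual remedy is to introduce a second phase fitted to the solution. The corresponding term in \eqref{eq:key} is $C\|u-U\|\,\|F(u)\|_1/\ve$. It is linear in the error, with a coefficient that can be bounded without knowing where the bump is. For this reason Theorem \ref{thm:validity} needs no equation for a fitted phase, and its convergence statement needs no spectral gap.

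The method has limits. The identity depends on the evenness of the kernel, whereas the adjoint method also applies to asymmetric networks. The weak connections $w$, however, need no symmetry. Our estimates hold on bounded intervals of slow time, with constants that grow with $T$. We have not revisited the normal form, Evans function, and numerical computations that \cite{park} carry out for Equation \eqref{eq:memory}. Nor do we prove that its periodic or chaotic solutions persist in the full field for all time, which would require a further argument.

\appendix

\section{Linear and Exponential Stability}\label{a:linear}
This appendix is not used in the proofs above. It records the standard fact (see \cite{pruess} for a general version) that a linearly stable bump satisfies the stronger hypothesis of Theorem \ref{thm:validity}.

Suppose that $Lr=-r+K*(f'(u_0)r)$ has no positive eigenvalue and that its nullspace is spanned by the $\pa_iu_0$. The operator $L+1$ is compact on the continuous functions and symmetric for the inner product with weight $f'(u_0)$. Hence zero is an isolated semisimple eigenvalue of $L$, and the rest of the spectrum is negative. It follows that $e^{tL}$ converges in norm to a projection $\Pi$ onto the nullspace.

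Choose $t_1$ with $\|e^{t_1L}-\Pi\|\le1/4$. After a translation, any $v$ has the form $u_0+r$ with $\|r\|=d(v)$. For small $r$,
\[
S_{t_1}v=u_0+e^{t_1L}r+O(\|r\|^2),\qquad d(u_0+\Pi r)=O(\|r\|^2),
\]
so $d(S_{t_1}v)\le d(v)/2$. Iterating this bound, and using $d(S_tv)\le Cd(v)$ for $0\le t\le t_1$, gives exponential stability.

\begin{thebibliography}{99}

\bibitem{agathe} Z.~Agathe-Nerine, \emph{Stability of wandering bumps for Hawkes processes interacting on the circle}, arXiv:2307.05982.

\bibitem{amari} S.~Amari, \emph{Dynamics of pattern formation in lateral-inhibition type neural fields}, Biol. Cybernet., 27 (1977), pp.~77--87.

\bibitem{bakker} B.~Bakker and A.~Scheel, \emph{Spatial Hamiltonian identities for nonlocally coupled systems}, arXiv:1712.08912.

\bibitem{bronsard} L.~Bronsard and R.~V. Kohn, \emph{On the slowness of phase boundary motion in one space dimension}, Comm. Pure Appl. Math., 43 (1990), pp.~983--997.

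\bibitem{cohen} M.~A. Cohen and S.~Grossberg, \emph{Absolute stability of global pattern formation and parallel memory storage by competitive neural networks}, IEEE Trans. Systems Man Cybernet., 13 (1983), pp.~815--826.

\bibitem{mcleod} G.~B. Ermentrout and J.~B. McLeod, \emph{Existence and uniqueness of travelling waves for a neural network}, Proc. Roy. Soc. Edinburgh Sect. A, 123 (1993), pp.~461--478.

\bibitem{fenichel} N.~Fenichel, \emph{Geometric singular perturbation theory for ordinary differential equations}, J. Differential Equations, 31 (1979), pp.~53--98.

\bibitem{fung} C.~C.~A. Fung, K.~Y.~M. Wong, and S.~Wu, \emph{A moving bump in a continuous manifold: A comprehensive study of the tracking dynamics of continuous attractor neural networks}, arXiv:0808.2341.

\bibitem{hopfield} J.~J. Hopfield, \emph{Neurons with graded response have collective computational properties like those of two-state neurons}, Proc. Natl. Acad. Sci. USA, 81 (1984), pp.~3088--3092.

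\bibitem{hummel} F.~Hummel and C.~Kuehn, \emph{Slow manifolds for infinite-dimensional evolution equations}, Comment. Math. Helv., 97 (2022), pp.~61--132.

\bibitem{inglis} J.~Inglis and J.~MacLaurin, \emph{A general framework for stochastic traveling waves and patterns, with application to neural field equations}, arXiv:1506.08644.

\bibitem{itskov} V.~Itskov, C.~Curto, E.~Pastalkova, and G.~Buzs\'aki, \emph{Cell assembly sequences arising from spike threshold adaptation keep track of time in the hippocampus}, J. Neurosci., 31 (2011), pp.~2828--2834.

\bibitem{jerrard} R.~L. Jerrard and H.~M. Soner, \emph{Dynamics of Ginzburg--Landau vortices}, Arch. Rational Mech. Anal., 142 (1998), pp.~99--125.

\bibitem{kilpatrick} Z.~P. Kilpatrick and B.~Ermentrout, \emph{Wandering bumps in stochastic neural fields}, arXiv:1205.3072.

\bibitem{krueger} J.~Kr\"uger and W.~Stannat, \emph{Front propagation in stochastic neural fields: A rigorous mathematical framework}, arXiv:1406.2675.

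\bibitem{park} Y.~Park and B.~Ermentrout, \emph{Scalar reduction of a neural field model with spike frequency adaptation}, arXiv:1801.06168 (2018).

\bibitem{pinto} D.~J. Pinto and G.~B. Ermentrout, \emph{Spatially structured activity in synaptically coupled neuronal networks: I. Traveling fronts and pulses}, SIAM J. Appl. Math., 62 (2001), pp.~206--225.

\bibitem{pruess} J.~Pr\"uss, G.~Simonett, and R.~Zacher, \emph{On normal stability for nonlinear parabolic equations}, arXiv:0811.1784.

\end{thebibliography}

\end{document}
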